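# Learning Node Thresholds from Multi-Step Observations: When the Counting Bound Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga et al. (2019) bound the sample complexity of learning the node thresholds of a networked dynamical system by counting threshold assignments. We study how far this bound can be improved when each positive or negative example spans $T\ge2$ steps. For every graph with $n$ nodes and maximum degree at most $\Delta\le n^{1/10}$, and for $2\le T\le\log_2\Delta$, we show that the VC dimension is

$$\sum_v\log_2\frac{d(v)+1}{s(v)}\ \pm\ O\big(n\sqrt{\log\Delta\,\log\log\Delta}\big).$$

Here $d(v)$ is the degree of $v$, and $s(v)$ counts the nodes with the same closed neighborhood as $v$. For $\Delta$-regular graphs in this range with distinct closed neighborhoods, counting therefore gives the exact leading term as $\Delta$ grows, although the one-step dimension is at most $2n$. For $2\le T\le\log_2 n$, counting also gives the leading term for almost all graphs, and for a clique minus a perfect matching.

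## 1. Introduction

In a threshold model of social contagion, an individual is active when enough of its neighborhood was active at the previous time step (Granovetter, 1978). Updating all nodes at once gives a **synchronous dynamical system** (SyDS). The network is often known, while the thresholds must be inferred from data.

Adiga et al. (2019) study this problem in the probably approximately correct (PAC) model. An example is a pair of configurations, labeled according to whether the system moves from the first to the second in one step. A graph with average degree $d_{\rm avg}$ has at most $(d_{\rm avg}+3)^n$ threshold assignments, so they obtain sample complexity

$$O\Big(\frac{n\log(d_{\rm avg}+3)+\log(1/\delta)}{\epsilon}\Big).\tag{1}$$

They also show that the Vapnik–Chervonenkis (VC) dimension is at least $\lfloor n/4\rfloor$ on every graph, and at most $n+1$ on a clique. They leave **multi-step observations** for future work.

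The counting argument behind (1) applies unchanged when the two configurations are $T$ steps apart. For $T=1$ it is wasteful, since a standard argument about boxes bounds the VC dimension by $2n$. We show that a single unobserved intermediate step changes this. On a wide range of graphs, almost every bit needed to write down the thresholds then contributes to the VC dimension.

**Summary of results.** Let $\mathrm{VC}_T(G)$ be the VC dimension for $T$-step examples. Two nodes are **twins** if they have the same closed neighborhood. Let $s(v)$ be the size of the twin class of $v$, and put

$$\Phi(G)=\sum_{v}\log\frac{d(v)+1}{s(v)}.$$

Logarithms are to base 2, and $\Delta\ge4$ is an upper bound on the maximum degree.

1. **Upper bound**: For every graph and every $T$, we have $\mathrm{VC}_T(G)\le\Phi(G)+O(n\log\log\Delta)$ (Theorem 1).

2. **Lower bound**: For *every* graph with $n\ge\Delta^{10}$ and for $2\le T\le\log\Delta$, we have $\mathrm{VC}_T(G)\ge\Phi(G)-O(n\sqrt{\log\Delta\log\log\Delta})$ (Theorem 2). This is our main result. In this range, twins are the only structure that can save a term of order $n\log\Delta$ over counting. In particular, no learner improves on (1) by more than a constant factor on any twin-free $\Delta$-regular graph in this range, once $\Delta$ is large (Corollary 1).

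3. **Dense graphs**: For $2\le T\le\log n$, almost all graphs have $\mathrm{VC}_T=(1-o(1))\,n\log n$. So does a clique with a perfect matching removed (Theorem 3). The clique itself has dimension at most $n+1$ for every $T$.

**Related work.** Qiu et al. (2024a) extend threshold learning to multilayer networks. For one known layer, they show that the Natarajan dimension is linear in the number of unknown thresholds. Qiu et al. (2024b) obtain dimension $\Theta(n^2)$ when the graph is also unknown, and Chistikov et al. (2026) study learning the network from opinion dynamics. The dimension bounds of Qiu et al. concern single transitions. For cascades with many steps and unknown edge weights, Narasimhan et al. (2015) and Wang & Tong (2022) prove upper bounds through neural network simulations. We know of no earlier superlinear lower bound for one threshold per node on a known graph.

Maass (1994) and Sakurai (1993) construct threshold networks with $w$ weights and VC dimension $\Omega(w\log w)$. Doron-Arad et al. (2026) study the VC dimension of autoregressive linear threshold functions. From Maass's construction, which builds on work of Neciporuk and Lupanov, we borrow the idea of encoding a labeling by the positions of short words. These constructions choose the architecture and vary the weights. Here the graph is given, every weight is 1, and only the thresholds vary.

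Lemma 3 uses the balanced splits and rare coordinates of the witness-set argument of Kushilevitz et al. (1996), together with isolation in the style of Valiant & Vazirani (1986).

## 2. Preliminaries

**The dynamical system model.** Let $G$ be an undirected graph on a set $V$ of $n$ nodes, and let $N[v]$ be the closed neighborhood of $v$. We identify a configuration with its set $C$ of nodes in state 1, and write $\mathrm{score}(C,v)=|C\cap N[v]|$. An assignment $t$ of thresholds $t_v\in\{0,\dots,d(v)+2\}$ defines the map

$$F_t(C)=\{v:\mathrm{score}(C,v)\ge t_v\}.$$

A node with threshold $d(v)+2$ is off after every step, and any larger threshold has the same effect. To **flip** a set $M$ is to replace $C$ by the symmetric difference $C\triangle M$. We write $[k]=\{1,\dots,k\}$.

**Positive and negative examples.** Fix $T\ge1$. An example $(C,C')$ is positive under $t$ if $F_t^T(C)=C'$, and negative otherwise. A set of examples is shattered if each of its labelings arises from some $t$. The largest size of a shattered set is $\mathrm{VC}_T(G)$. Counting assignments gives

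$$\mathrm{VC}_T(G)\le\sum_v\log(d(v)+3).\tag{2}$$

**Facts from learning theory.** Consider a finite class with at least three concepts and VC dimension $z$. For $\epsilon\le1/8$ and $\delta\le1/100$, its sample complexity is

$$\mathcal M(\epsilon,\delta)=\Theta\big((z+\log(1/\delta))/\epsilon\big),\tag{3}$$

where the learner may output any classifier (Ehrenfeucht et al., 1989; Hanneke, 2016). A class of dimension at most $z$ induces at most $(em/z)^z$ labelings on $m\ge z$ examples (Sauer, 1972).

## 3. Bounds on the Sample Complexity

**Upper bound.** Exchanging the thresholds of two twins does not change any later score. This lets us count fewer objects than (2) does.

**Theorem 1.** *For every graph $G$ of maximum degree at most $\Delta$ and every $T\ge1$,*
$$\mathrm{VC}_T(G)\le\Phi(G)+O(n\log\log\Delta).$$
*Moreover, $\mathrm{VC}_1(G)\le2n$ and $\mathrm{VC}_T(K_n)\le n+1$.*

**Proof:** The *profile* of $t$ lists the multiset of thresholds in each twin class. A class of size $s$ whose closed neighborhood has size $D\ge s$ admits $\binom{D+1+s}{s}\le(3eD/s)^s$ multisets. So there are at most $(3e)^n2^{\Phi(G)}$ profiles.

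Every closed neighborhood is a union of twin classes. Hence the profile and the scores in $C$ determine the scores in $F_t(C)$, and by induction those in $F_t^{T-1}(C)$. Within one profile, an example is therefore positive exactly when $t$ lies in a certain axis-parallel box.

Points shatter at most $2n$ boxes, by the usual extremal argument (compare Despres, 2014). Indeed, for each box in a shattered family, some point lies in all the other boxes but not in this one. So this box has the strictly tightest constraint in one of the $2n$ coordinate directions. For $T=1$ the boxes do not depend on the profile, which gives $\mathrm{VC}_1(G)\le2n$.

In general, a shattered set of size $m\ge2n$ satisfies
$$2^m\le(3e)^n\,2^{\Phi(G)}\,(em/2n)^{2n}.$$
Thus $m/n\le\Phi(G)/n+2\log(m/n)+O(1)$. Since $\Phi(G)/n\le\log(\Delta+1)$, the first claim follows.

On a clique, $F_t^T(C)$ depends on $C$ only through $|C|$. Among any $n+2$ examples, two have first configurations of equal size. These two either always receive the same label or are never both positive. □

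**Lower bound.** We now show that $\Phi(G)$ is attained.

**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$ and $n\ge\Delta^{10}$ nodes. For $2\le T\le\log\Delta$,*
$$\mathrm{VC}_T(G)\ge\Phi(G)-O\big(n\sqrt{\log\Delta\,\log\log\Delta}\big),$$
*with an absolute implied constant.*

We arrange configurations in levels of increasing score, so that the threshold of a node points to a level. About $\log k$ examples at that level then spell out which of $k$ nodes points to it. Three lemmas make this work. Lemma 1 uses the later time steps to cancel the effect of nodes that point to other levels. Lemma 2 encodes an arbitrary labeling by pointers. Lemma 3 addresses individual nodes by flipping small sets.

**Definition 1.** Fix $T\ge2$. Consider families $X_1,\dots,X_Q$ of configurations, called **levels**, and pairwise disjoint node sets $S$ and $W_{u,i}$ for $u\in[Q]$, $i\in[T]$. Let $\lambda(v)$ be the number of nodes of $N[v]$ in the union of these sets. An integer $\theta>\lambda(v)$ is a **level-$u$ threshold** for $v$ if

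- $\mathrm{score}(C,v)<\theta$ for all $C$ in levels below $u$, and
- $\mathrm{score}(C,v)\ge\theta$ for all $C$ in levels above $u$.

These data form a **ladder** if the following hold for every $w\in W_{u,i}$.

- (L1) The node $w$ has a neighbor in $W_{u,i-1}$ if $i>1$, and a neighbor in $W_{u,i+1}$ if $i<T$.
- (L2) We have $\mathrm{score}(C,w)\ge\lambda(w)$ for all $C$ in all levels.
- (L3) If $i=1$, then $w$ has a level-$u$ threshold that exceeds $\mathrm{score}(C,w)$ for all $C\in X_u$.

The **example of** $C\in X_u$ is the pair $\big(C,\ \bigcup_{u'<u}W_{u',T}\big)$.

**Lemma 1.** *In a ladder, let $Y_1,\dots,Y_Q$ be disjoint subsets of $S$. Suppose that each $v\in Y_u$ has a neighbor in $W_{u,2}$ and a level-$u$ threshold $\theta_v$. Then there is an assignment under which, for all $u$ and all $C\in X_u$, the example of $C$ is negative if and only if $\mathrm{score}(C,v)\ge\theta_v$ for some $v\in Y_u$.*

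**Proof:** Define layers $\Lambda_1=\bigcup_u(Y_u\cup W_{u,1})$ and $\Lambda_i=\bigcup_uW_{u,i}$ for $i\ge2$. Write $\Lambda_i^{<u}$ for the part of $\Lambda_i$ from levels below $u$, and $\Lambda_{\ge i}$ for the union of layers $i,\dots,T$.

Give each $v\in Y_u$ the threshold $\theta_v$, and give each node of $W_{u,1}$ its threshold from (L3). For $w\in W_{u,i}$ with $i\ge2$, set
$$t_w=1+\big|N[w]\cap(\Lambda_{\ge i}\cup\Lambda_{i-1}^{<u})\big|.$$
By (L1),
$$|N[w]\cap\Lambda_{\ge i}|<t_w\le|N[w]\cap\Lambda_{\ge i-1}|\le\lambda(w).\tag{4}$$
Every other node $v$ gets threshold $d(v)+2$.

Fix $C\in X_u$. Let $\Gamma_1=\{v\in Y_u:\mathrm{score}(C,v)\ge\theta_v\}$, and let $\Gamma_{\tau+1}$ consist of the nodes of $W_{u,\tau+1}$ with a neighbor in $\Gamma_\tau$. We claim that
$$F_t^\tau(C)=\Lambda_{\ge\tau+1}\cup\Lambda_\tau^{<u}\cup\Gamma_\tau\qquad(1\le\tau\le T).$$
For $\tau=1$ this follows from (L2), (L3), (4) and the definition of level thresholds.

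Assume the claim for some $\tau<T$, and take one more step. Layer 1 is off, since its thresholds exceed $\lambda$. By (4), layers $2,\dots,\tau$ are off and layers above $\tau+1$ are on. A node $w\in W_{u',\tau+1}$ is on exactly when
$$\big|N[w]\cap(\Lambda_\tau^{<u}\cup\Gamma_\tau)\big|>\big|N[w]\cap\Lambda_\tau^{<u'}\big|.$$
This holds for $u'<u$, because $w$ has a neighbor in $W_{u',\tau}$. It fails for $u'>u$. For $u'=u$ it says that $w\in\Gamma_{\tau+1}$. This proves the claim.

The example of $C$ is thus negative exactly when $\Gamma_T\ne\emptyset$. By (L1) and the hypothesis on $Y_u$, this is equivalent to $\Gamma_1\ne\emptyset$. □

**Lemma 2.** *Let $\ell$ be sufficiently large, and let $\ell^3\le k\le2^\ell$.*

*(a) Let $m\le(1-1/\ell)k$, $2^L\le k$ and $p\ge4\ell^2/k$. Suppose that each of $k$ items independently receives a random subset of $[m]\times\{0,1\}^L$. Suppose also that, for any $r$ pairs with distinct first coordinates, each item receives none of them with probability at most $e^{-pr}$. Then with probability at least $1-1/(k-1)$, for all words $y_1,\dots,y_m$ there are distinct items $j_1,\dots,j_m$ such that $j_i$ receives $(i,y_i)$.*

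*(b) There are integers $m\le k$ and $L$ with $mL\ge k(\log k-O(\log\ell))$, and maps $\varphi_1,\dots,\varphi_m:[k]\to\{0,1\}^L$, with the following property. For all words $y_1,\dots,y_m$ there are distinct $j_1,\dots,j_m$ with $\varphi_i(j_i)=y_i$.*

**Proof:** Suppose the conclusion of (a) fails. By Hall's theorem, for some $r\le m$ there are $r$ pairs with distinct first coordinates and a set of $r-1$ items outside which no item receives any of these pairs. There are at most $k^{3r}$ such choices. Each has probability at most $e^{-prk/\ell}\le k^{-4r}$. Summing over $r\ge1$ proves (a).

For (b), take $m=\lfloor(1-1/\ell)k\rfloor$ and $L=\lfloor\log(k/(4\ell^2))\rfloor$. Choose all values $\varphi_i(j)$ independently and uniformly, give item $j$ the pairs $(i,\varphi_i(j))$, and apply (a) with $p=2^{-L}$. □

Theorem 2 is trivial for bounded $\Delta$. For the rest of this section, assume that $\Delta$ is sufficiently large, and set
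$$\ell=\lceil\log\Delta\rceil,\qquad g=2^{\lceil\sqrt{\ell\log\ell}\,\rceil}.$$
Then $g=\Delta^{o(1)}$, and $g$ grows faster than every fixed power of $\ell$. The error allowed in Theorem 2 is $O(n\log g)$.

The next lemma must distinguish nodes whose neighborhoods may differ in a single element.

**Lemma 3.** *Let $U\subseteq V$ contain no two twins. Let $B$ contain each node of $V$ independently with probability $\rho\in[1/2,1-1/\ell]$. Using $B$ and independent coins, one can choose an integer $a\in[g^2]$, a set $A\subseteq U$, and sets $M_v$ for $v\in A$, such that:*

*(i) $M_v$ has at most $g^2$ nodes, all within distance 3 of $v$;*

*(ii) flipping $M_v$ in $B$ raises the score of $v$ by exactly $a$, and changes the score of every other node of $A$ by a signed amount less than $a$;*

*(iii) $\Pr[v\in A]\ge g^{-7}$ for every $v\in U$.*

**Proof:** A node $x$ *separates* $v$ and $w$ if $x\in N[v]\triangle N[w]$. It is *free* for $v$ if $x\in N[v]\triangle B$. If all nodes of $M$ are free for $v$, then flipping $M$ changes the score of any node $w$ by
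$$|M\setminus B|-\big|\{x\in M:x\text{ separates }v\text{ and }w\}\big|.\tag{5}$$

To *sample* means to choose $i\in[3\ell]$ uniformly, and then select each node independently with probability $2^{-i}$. A fixed set of size $1\le z\le(\Delta+1)^2$ contains exactly one sampled node with probability at least $1/(24\ell)$. Indeed, some $i$ has $z2^{-i}\in(1/4,1/2]$, and for this $i$ the probability is at least $1/8$.

*Clustering.* We discard some nodes of $U$ and divide the rest into shrinking clusters, without looking at $B$.

In stage 0, sample, and keep $v$ if $N[v]$ contains exactly one sampled node. Call that node a *pivot* of $v$, and cluster the kept nodes by their pivots. Each cluster has at most $\Delta+1$ nodes, at pairwise distance at most 2.

Then perform $h=\lceil(\ell+1)/\log g\rceil$ further stages. In each stage, treat every current cluster $K$ as follows.

Start with the single part $K$. A node $x$ divides a part into two pieces, according to whether $x\in N[v]$. As long as some $x$ divides some part into two pieces both larger than $|K|/g$, make this split and put $x$ in a set $P(K)$. Fewer than $g$ parts result, so $|P(K)|\le g-2$.

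For each final part and each $x\in V$, call $x$ *rare* for the members of the smaller piece, breaking ties arbitrarily. That piece may be empty, and has at most $|K|/g$ members. A rare node lies in $N[w]$ for some $w\in K$, so each member has at most $(\Delta+1)^2$ rare nodes. Since there are no twins, at most one member of the part has no rare node. Toss a fair coin for the part.

- On heads, keep only the member with no rare node, if there is one, as a singleton cluster.
- On tails, sample, and keep $v$ if exactly one of its rare nodes is sampled. That node is a new pivot of $v$. Cluster the kept members of the part by their new pivots.

Conditional on the past, each remaining node survives a stage with probability at least $1/(48\ell)$. New clusters have size at most $\max(1,|K|/g)$. Since $g^h\ge\Delta+1$, all final clusters are singletons.

*Selection.* For a survivor $v$, let $K_i(v)$ be its cluster at the start of stage $i$, and let $P_i(v)=P(K_i(v))$. Let $M_v$ consist of the pivots of $v$ and the members of $P_1(v),\dots,P_h(v)$, restricted to those that are free for $v$. Then $|M_v|\le1+hg\le g^2$. Every element of $M_v$ lies in $N[w]$ for some $w\in K_1(v)$, so (i) holds.

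Choose $a\in[g^2]$ and residues $z_1,\dots,z_h$ modulo $3\ell^2$, independently and uniformly. Put a survivor $v$ in $A$ if the following conditions hold.

1. All pivots of $v$ are free for $v$.
2. For all $i$ and all $w\in K_i(v)$, if at least $3\ell^2$ nodes of $P_i(v)$ separate $v$ and $w$, then one of them is free for $v$.
3. For all $i$, the number of nodes of $P_i(v)$ that are free for $v$ is congruent to $z_i$.
4. $|M_v\setminus B|=a$.

Given the clustering, nodes are free for $v$ independently, each with probability at least $1/\ell$. Also $\ell^h=g^{1+o(1)}$. So conditions 1 and 2 hold together with probability at least
$$\ell^{-(h+1)}-h(\Delta+1)e^{-3\ell}\ge\tfrac12\ell^{-(h+1)}.$$
Under condition 1, the stage-0 pivot lies in $M_v\setminus B$, so $|M_v\setminus B|\in[g^2]$. Hence
$$\Pr[v\in A]\ge(48\ell)^{-(h+1)}\cdot\tfrac12\ell^{-(h+1)}\cdot(3\ell^2)^{-h}\cdot g^{-2}=g^{-6-o(1)},$$
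which proves (iii).

By (5) and condition 4, claim (ii) follows if some node of $M_v$ separates $v$ from each other $w\in A$. Consider the first stage $i$ that puts $v$ and $w$ in different clusters. If $i=0$, or if they lie in the same final part in stage $i$, then they have different pivots in that stage. The pivot of $v$ separates them, and it lies in $M_v$ by condition 1.

Otherwise, some nodes of $P_i(v)=P_i(w)$ separate them. A separating node is free for exactly one of $v,w$, and any other node is free for both or for neither. Suppose that no separating node of $P_i(v)$ is free for $v$. By condition 3 for $v$ and $w$, the number of these nodes is a positive multiple of $3\ell^2$. This contradicts condition 2. □

**Proof of Theorem 2:** Let $\omega=g^{-10}$. A *type* is a pair $(D,s)$ of powers of two, with $s\ge1$ and $g^{30}s\le D\le\Delta+1$. Create $g^8$ *epochs* of each type, and number all epochs $e=1,2,\dots$. There are at most $g^9$ of them. For an epoch $e$ of type $(D,s)$, put
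$$q=D/g^{15},\qquad k=q/s,\qquad\rho_e=1-2/\ell+2e\omega.$$
Then $\rho_e+\omega\le1-1/\ell$. Our levels will be the pairs $(e,u)$ with $u\in[q]$, in lexicographic order. The symbols $D,s,q,k$ always refer to the epoch under discussion.

*Step 1: subgraphs of large minimum degree.* For each $D$ that occurs in a type, form a bipartite graph with left side $\{v:|N[v]|\ge D\}$, right side a copy of $V$, and adjacency inherited from $G$. Repeatedly delete vertices with fewer than $D/g$ remaining neighbors. Let $J_D$ and $J'_D$ be the remaining left and right sides.

At most $2nD/g$ edges are deleted, and each deleted left vertex originally had at least $D-1$ edges. So at most $3n/g$ left vertices are deleted. Call $v$ *large* if $|N[v]|\ge g^{29}$. All nodes of $J_D\cup J'_D$ are large.

*Step 2: random choices.* Independently for each epoch, give every node $x$ an independent uniform number $r_e(x)\in[0,1]$. Define the nested *base configurations*
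$$B_{e,u}=\{x:r_e(x)\le\rho_e+(u-1)\omega/q\},\qquad1\le u\le q+1.$$
Apply Lemma 3 to $B_{e,1}$, with $U$ containing one representative of each twin class, and call the resulting integer $a_e$. A class is *active* in $e$ if its representative $v$ lies in $A$ and $M_v$ avoids $B_{e,q+1}\setminus B_{e,1}$. We then call $M_v$ the *key* of the class in $e$. Flipping a key changes scores by the same amounts in every base configuration of the epoch.

Given $B_{e,1}$ and the coins of Lemma 3, a node outside $B_{e,1}$ lies in $B_{e,q+1}$ with probability at most $\omega\ell$. So each class is active with probability at least $g^{-7}(1-g^2\omega\ell)\ge g^{-7}/2$.

Independently, give each node one random role. It is *frozen* with probability $4/\ell$. For each level $(e,u)$ and each $i\in[T]$, it receives the *mark* $(e,u,i)$ with probability $\omega/q$. Otherwise it is a *candidate*. The marks have total probability at most $g^9T\omega\le1/\ell$.

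A large node $v$ is *good* if all of the following hold, and *bad* otherwise.

- (G1) For every type, the class of $v$ is active in some epoch of that type.
- (G2) At least $3|N[v]|/\ell$ nodes of $N[v]$ are frozen.
- (G3) For every $e$, the scores of $v$ in $B_{e,1}$ and $B_{e,q+1}$ are within $\omega|N[v]|/4$ of their expectations.
- (G4) For every level $(e,u)$ with $D\le|N[v]|$, at least $3g^2$ nodes of $N[v]$ lie in $B_{e,u+1}\setminus B_{e,u}$.
- (G5) For every mark $(e,u,i)$, if $v\in J_D$ then $v$ has a neighbor in $J'_D$ with that mark. The same holds with $J_D$ and $J'_D$ exchanged.

For a given type, (G1) fails with probability at most $\exp(-g/2)$. Hoeffding's inequality bounds each failure in (G2) and (G3) by $\exp(-g)$. The binomial counts in (G4) and (G5) have means at least $g^5$ and $g^4$, respectively, so Chernoff bounds give the same estimate. There are $\Delta^{O(1)}$ conditions. A large node is therefore bad with probability at most $\Delta^{O(1)}\exp(-g/2)$.

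Let $S$ consist of the candidates that have no bad node within distance $T$ and were never deleted from a left side in Step 1. Then
$$\mathbb E\,|V\setminus S|\le\frac{5n}{\ell}+n(\Delta+1)^T\Delta^{O(1)}\exp(-g/2)+\frac{3n(\ell+2)}{g}\le\frac{6n}{\ell}.$$
Fix an outcome with $|V\setminus S|\le6n/\ell$.

*Step 3: groups.* Split the intersection of each twin class with $S$ into *bundles* whose sizes are distinct powers of two. For a bundle of size $s$ containing $v$, let $D$ be the largest power of two not exceeding $|N[v]|$.

If $(D,s)$ is not a type, ignore the bundle. Its nodes have $|N[v]|/s(v)<2g^{30}$, so each contributes $O(\log g)$ to $\Phi(G)$. Otherwise its nodes are good and lie in $J_D$. Using (G1), assign the bundle to an epoch of type $(D,s)$ in which its class is active. Bundles in one epoch have equal sizes, so they come from distinct classes.

Within each epoch, greedily form *groups* of $k$ bundles at pairwise distance at least 9. A ball of radius 8 has at most $(\Delta+1)^8$ nodes, and twins have equal distances to all other nodes. So at most $k(\Delta+1)^8\le\Delta^9$ nodes per epoch remain ungrouped. Since $n\ge\Delta^{10}$, their total number is at most $g^9\Delta^9\le n/\ell$.

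By Lemma 3(i), no closed neighborhood meets the keys of two bundles in the same group.

*Step 4: the ladder.* Let $X_{e,u}$ consist of the configurations obtained from $B_{e,u}$ by flipping the keys of some bundles of a single group in epoch $e$. Such a flip changes every score by at most $g^2$.

Consider all paths $w_1\cdots w_T$ of good nodes in which $w_1\in J_D$ and each $w_i$ has mark $(e,u,i)$. Let $W_{(e,u),i}$ be the set of their $i$th nodes. These sets and $S$ are pairwise disjoint, and (L1) holds.

By (G3), a good node $v$ has score at least
$$(\rho_1-\omega/4)|N[v]|-g^2\ge(1-2/\ell)|N[v]|$$
in every base configuration and in every configuration of every level. By (G2), $\lambda(v)\le(1-3/\ell)|N[v]|$. This gives (L2).

Now fix a level $(e,u)$ and a good node $v\in J_D$. Compared with $\mathrm{score}(B_{e,u},v)$, its base score is at least $3g^2$ smaller at every lower level, and at least $3g^2$ larger at every higher level. Within the epoch this is (G4). Between epochs, (G3) leaves a gap of at least $\omega|N[v]|/2\ge3g^2$. Consequently,
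$$\mathrm{score}(B_{e,u},v)+a\ \text{ is a level-}(e,u)\text{ threshold for }v\text{ whenever }1\le a\le g^2+1.\tag{6}$$
Taking $a=g^2+1$ gives (L3), so we have a ladder.

Every grouped node $v$ of epoch $e$ has a neighbor in $W_{(e,u),2}$, for each $u$. Indeed, (G5) supplies a neighbor $w_2\in J'_D$ with mark $(e,u,2)$. It then supplies a suitably marked neighbor $w_1\in J_D$ of $w_2$, and a continuation $w_3,\dots,w_T$ alternating between $J_D$ and $J'_D$. Each node chosen is large and within distance $T$ of $v$, hence good.

*Step 5: shattering.* Take $m$, $L$ and the maps $\varphi_i$ from Lemma 2(b) for the value $k$ of the epoch. Number the bundles of each group by $[k]$, and the nodes of each bundle by $[s]$.

For each group and each $(c,i,b)\in[s]\times[m]\times[L]$, we use one example. Its level is $(e,u)$ with $u=(c-1)k+i$. Its configuration flips the keys of those bundles $j$ for which bit $b$ of $\varphi_i(j)$ is 1.

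Consider any labeling of all these examples, writing 1 for negative. For each group and each $c$, the labels form words $y_1,\dots,y_m\in\{0,1\}^L$. Choose distinct $j_1,\dots,j_m$ with $\varphi_i(j_i)=y_i$. For $u=(c-1)k+i$, put the $c$th node $v$ of bundle $j_i$ into $Y_{(e,u)}$, with
$$\theta_v=\mathrm{score}(B_{e,u},v)+a_e.$$
No node is used twice. By (6) and the end of Step 4, Lemma 1 applies.

In a configuration of level $(e,u)$, at most one flipped key meets $N[v]$. By Lemma 3(ii), a node $v\in Y_{(e,u)}$ therefore reaches $\theta_v$ exactly when the key of its own bundle is flipped. So the example $(c,i,b)$ of a group is negative exactly when bit $b$ of $\varphi_i(j_i)=y_i$ is 1. The examples are shattered.

A group has $ks$ nodes and supplies $smL\ge ks(\log k-O(\log\ell))$ examples. For each of its nodes $v$,
$$\log k\ge\log\frac{|N[v]|}{s(v)}-1-15\log g.$$
The ignored bundles contribute $O(n\log g)$ to $\Phi(G)$. At most $7n/\ell$ other nodes lie outside the groups, and they contribute $O(n)$. We have thus shattered at least $\Phi(G)-O(n\log g)$ examples. □

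**Corollary 1.** *Let $G$ be a $d$-regular graph with no two twins and $n\ge d^{10}$ nodes, and let $2\le T\le\log d$. Then $\mathrm{VC}_T(G)=(1\pm o(1))\,n\log d$ as $d\to\infty$. For sufficiently large $d$, $\epsilon\le1/8$ and $\delta\le1/100$,*
$$\mathcal M(\epsilon,\delta)=\Theta\Big(\frac{n\log d+\log(1/\delta)}{\epsilon}\Big).$$

**Proof:** Here $\Phi(G)=n\log(d+1)$. Apply Theorem 2, (2) and (3). □

## 4. Dense Graphs

The assumption $n\ge\Delta^{10}$ was used only to keep the keys of a group far apart. In the following two cases, many nodes can be addressed at once without it.

**Theorem 3.** *Let $2\le T\le\log n$. Then $\mathrm{VC}_T(G)=n\log n\pm O(n\log\log n)$*

*(a) when $n$ is even and $G$ is $K_n$ with a perfect matching removed, and*

*(b) with probability $1-o(1)$ when $G$ is a uniformly random graph on $n$ nodes.*

**Proof:** The upper bounds follow from (2). For the lower bounds, assume that $n$ is large and put $\ell=\lceil\log n\rceil$.

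(a) Let $\bar v$ be the unique node outside $N[v]$. The score of $v$ in $C$ is $|C|-1$ if $\bar v\in C$, and $|C|$ otherwise.

Apply Lemma 2(b) with $k=\lfloor n/\ell^2\rfloor$. For $u\in[m]$ and $i\in[T]$, let the sets $W_{u,i}$ be distinct pairs $\{w,\bar w\}$. Set aside $3k$ more nodes, and let $S$ be the rest. Then $|S|=n-O(n/\ell)$, and $\lambda(v)\le n-3k$ for all $v$.

Let $X_u$ contain all configurations of size $c_u=n-3k+2u$. Both $c_u$ and $c_u+1$ are level-$u$ thresholds for every node. Every node outside a pair $W_{u,i}$ is adjacent to both of its members. We therefore have a ladder, with $c_u+1$ as the threshold in (L3).

Take $\lfloor|S|/k\rfloor$ disjoint groups in $S$, each identified with $[k]$. For each group, each $u\in[m]$ and each $b\in[L]$, let $R$ be the set of its nodes $j$ for which bit $b$ of $\varphi_u(j)$ is 1. Since $|S|\le c_u\le n-k$, some $C\in X_u$ contains $\bar v$ for all $v\in S\setminus R$ and for no $v\in R$. We use the example of this $C$. A node of $S$ reaches score $c_u$ in $C$ exactly when it lies in $R$.

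Any labeling gives words $y_1,\dots,y_m$ for each group, with 1 for negative. Put the node $j_u$ from Lemma 2(b) into $Y_u$, with threshold $c_u$. Lemma 1 then realizes the labeling. The number of examples is $\lfloor|S|/k\rfloor\,mL\ge n\log n-O(n\log\log n)$.

(b) Choose $a=O(\log\ell)$ such that $\beta=\binom{2a}{a}$ lies in $[\ell^3,4\ell^3]$. Set
$$k=n-\lceil2n/\ell\rceil,\qquad Q=\lfloor(1-1/\ell)k/\beta\rfloor,\qquad L=\lfloor\log(k/(4\ell^2))\rfloor-2a-2.$$
Fix disjoint node sets $S,P,Z_1,\dots,Z_Q$ with $|S|=k$ and $|P|=\lfloor n/\ell\rfloor$. Each $Z_u$ consists of $2a$ *selectors*, $L$ *probes* and one *spacer*. There is room for these sets, since $Q(2a+L+1)\le n/\ell^2$.

Expose the edges that do not touch $S$. With probability $1-o(1)$, every node outside $S$ has more than $n/\ell^2\ge QT$ neighbors in $P$. We can then greedily choose disjoint paths $w_{u,1}\cdots w_{u,T}$ in $P$, with $w_{u,1}$ adjacent to the spacer of $Z_u$. Put $W_{u,i}=\{w_{u,i}\}$.

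Let $B_u=V\setminus(Z_u\cup\dots\cup Z_Q)$, with $B_{Q+1}=V$. For each set $I$ of $a$ selectors of $Z_u$ and each $b\in[L]$, let $C_{u,I,b}$ consist of $B_u$, $I$ and the $b$th probe of $Z_u$. These configurations form level $u$. They all contain $S\cup P$, which gives (L2). The threshold $\mathrm{score}(B_{u+1},w_{u,1})$ satisfies (L3), because of the spacer. So we have a ladder.

Now expose the remaining edges. Say that $v\in S$ receives $((u,I),y)$ if

- $v$ is adjacent to $w_{u,2}$ and to the spacer of $Z_u$,
- its set of neighbors among the selectors of $Z_u$ is $I$, and
- its adjacency vector to the probes of $Z_u$ is $y$.

This event has probability $p=2^{-(2a+L+2)}\ge4\ell^2/k$. The events are independent across nodes and across levels. For one node and one level, events with distinct $I$ are disjoint. Thus Lemma 2(a) applies, with the $Q\beta$ pairs $(u,I)$ as first coordinates, and its conclusion holds with probability $1-o(1)$.

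A labeling of the examples of all $C_{u,I,b}$ gives words $y_{u,I}$. Choose distinct nodes receiving the pairs $((u,I),y_{u,I})$. Put the node $v$ chosen for $(u,I)$ into $Y_u$, with threshold $\mathrm{score}(B_u,v)+a+1$. This is a level-$u$ threshold, since $v$ has at least $a+1$ neighbors in $Z_u$. It is reached in $C_{u,I',b}$ exactly when $I'=I$ and bit $b$ of $y_{u,I}$ is 1. By Lemma 1, we have shattered $Q\beta L\ge n\log n-O(n\log\log n)$ examples. □

## 5. Summary and Future Work

For $n\ge\Delta^{10}$ and $2\le T\le\log\Delta$, degrees and twin classes determine the VC dimension of threshold SyDSs to within $o(n\log\Delta)$ as $\Delta$ grows. The logarithmic factor in the bound of Adiga et al. (2019) can be removed for single transitions. At two steps it is necessary on almost all graphs, and even on a graph that differs from the clique by only a matching.

Several questions remain. We do not know whether $\Phi(G)$ gives the leading term for every dense graph, or for arbitrarily large $T$. The error terms in Theorems 1 and 2 do not match. Finally, our lower bounds concern the classification of positive and negative pairs. It would be interesting to determine the sample complexity of predicting $F_t^T(C)$ when every training example reveals the true final configuration.
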